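# Semidefinite Size of Surrogate Losses: An Unconditional Square-Root Barrier for Ranking and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise losses for ranking and clustering $N$ items have two standard convex surrogates in dimension $\binom N2$. An embedding has a linear regret bound but a very large description. The quadratic surrogate has a small description but only a square-root regret bound. We prove, with no complexity assumption, that this tradeoff is unavoidable for surrogates described by linear, second-order cone, or semidefinite programs. Scale the surrogate so that its Bayes risk is at most one. For every $\beta>1/2$ there is a $c>0$ such that, for large $N$, a regret bound $C\varepsilon^\beta$ forces either $C$ or the size of the program to be at least $2^{N^c}$. The prediction dimension, the coefficients of the program, and the link function are unrestricted. Our main tool shows that concave functions with small semidefinite descriptions cannot tell apart distributions of bounded independence, up to a polylogarithmic dilation.

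**Keywords:** Calibrated surrogates, embeddings, regret bounds, semidefinite extension complexity

## 1. Introduction

A learner facing a discrete loss usually minimizes a convex surrogate and then applies a *link function* to obtain a discrete prediction. The surrogate should be cheap to optimize. It should also satisfy a good *regret bound*, so that a nearly optimal surrogate prediction links to a nearly optimal report.

Polyhedral surrogates do well on the second count. Every discrete loss is embedded by one (Finocchiaro et al., 2019), and every calibrated polyhedral surrogate has a linear regret bound (Frongillo and Waggoner, 2021). To understand when they are also cheap, Finocchiaro et al. (2020) introduced the embedding dimension and asked whether general convex surrogates can be more economical.

For structured prediction, dimension is only part of the cost. The Kendall loss on rankings of $N$ items embeds in $\binom N2$ dimensions, but the embedding contains a description of the linear ordering polytope. The quadratic surrogate has the same dimension and a short formula, because it leaves the combinatorial work to the link. In exchange, it turns surrogate regret $\varepsilon$ into target regret $\sqrt\varepsilon$.

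Can a small convex program improve on the square root, if we allow extra dimensions, curved losses, and an arbitrarily expensive link? Lower bounds for extended formulations do not settle this. A calibrated surrogate need not compute the target's Bayes risk, even approximately, and its link need not be a projection.

We show that the answer is no for semidefinite programs, and hence for linear and second-order cone programs. For ranking and clustering, the quadratic surrogate has the best exponent available with size and normalized constant below $2^{N^c}$ (Theorem 5 and Corollary 6).

We first prove that adding noise turns a positive semidefinite matrix function into a low-degree sum of squares, up to exponentially small error. This yields a comparison theorem for Bayes risks of small semidefinite surrogates (§ 3). Applying the comparison at successive scales, we find a sparse combination of codewords at which the surrogate's Bayes risk is almost as flat as a quadratic (§ 4). The target's Bayes risk has a kink at every such combination, which gives the lower bound (§ 5). We close with limitations and open questions (§ 6).

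### 1.1. Related work

Quadratic surrogates for low-rank losses and their square-root bounds are developed by Ramaswamy et al. (2013), Ciliberto et al. (2016), and Osokin et al. (2017). The last paper stresses that a regret bound must be read relative to the scale of the surrogate. Frongillo and Waggoner (2021) prove a square-root lower bound for smooth, locally strongly convex surrogates. Cao et al. (2025) obtain smooth surrogates with linear bounds by building the target's Bayes risk into the loss; see also Mohri and Zhong (2026). Our lower bound restricts size and assumes nothing about smoothness or curvature. Duchi et al. (2010) discuss an obstruction for ranking that rests on NP-hardness and efficient decoding.

Fiorini et al. (2015) and Lee et al. (2015) prove superpolynomial lower bounds for linear and semidefinite descriptions of the cut polytope. We use the factorization method of Yannakakis (1991) in its semidefinite form (Gouveia et al., 2013; Fiorini et al., 2015), with rescaling as in Briët et al. (2015). The idea of using matrix entropy to replace a factor by a low-degree square is due to Lee et al. Their replacement preserves the value of prescribed tests. Lemma 10 instead approximates the noisy factor itself, with degree polylogarithmic in the inverse error. We need this accuracy to reach the exponent $1/2$.

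Linear regret bounds are closely related to Minkowski summands. Hertrich and Loho (2024) show that a summand can have much larger extension complexity than the sum, and they ask for lower bounds on formulations of a polytope as a Minkowski difference. Black et al. (2026) separate such formulations from ordinary ones. A recent preprint (arXiv:2612.21167) gives small ones whenever vertices have short encodings and linear optimization takes polynomial time. Corollary 16 is an explicit lower bound for formulations of bounded diameter.

## 2. Setting

A discrete loss $\ell:\mathcal R\to\mathbb R_{\ge0}^{\mathcal Y}$ assigns the loss $\ell(r)_y$ to report $r$ on label $y$. We write $\Delta_{\mathcal Y}$ for the set of label distributions. Throughout, there are $N$ items and $M=\binom N2$ pairs $i<j$.

**Definition 1 (Pairwise losses)** *In each of the following problems $\mathcal R=\mathcal Y$, and a report $r$ has a sign vector $\sigma(r)\in\{\pm1\}^M$.*

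- *Ranking: $r$ is a linear order, and $\sigma(r)_{ij}=1$ when $i$ precedes $j$.*
- *Clustering: $r$ is a partition, and $\sigma(r)_{ij}=1$ when $i$ and $j$ share a part.*
- *Two-way clustering: as in clustering, with at most two parts.*

*The* pairwise loss *is the fraction of pairs in disagreement,*
$$\ell(r)_y=\frac12-\frac{\langle\sigma(r),\sigma(y)\rangle}{2M}.$$

These are the normalized Kendall distance and one minus the Rand index. We write $\mathcal P=\operatorname{conv}\sigma(\mathcal R)$.

**Definition 2 (Surrogate, regret)** *A* surrogate *is a map $L:U\to\mathbb R^{\mathcal Y}_{\ge0}$ with $U\subseteq\mathbb R^d$, and a* link *is any map $\psi:U\to\mathcal R$. The* Bayes risk *and* regret *are*
$$\underline L(p)=\inf_{u\in U}\langle p,L(u)\rangle,\qquad \operatorname{Reg}_L(u,p)=\langle p,L(u)\rangle-\underline L(p),$$
*and likewise for $\ell$. We call $L$* normalized *if $\underline L\le1$ on $\Delta_{\mathcal Y}$. The pair $(L,\psi)$ has the* regret bound *$C\varepsilon^\beta$ if*
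$$\operatorname{Reg}_\ell(\psi(u),p)\le C\operatorname{Reg}_L(u,p)^\beta\quad\text{for all }u,p.$$

Some normalization is needed, since multiplying $L$ by a large number makes $C$ small. Any excess risk bound that holds for all data distributions implies the bound above, by taking a single feature value.

**Definition 3 (Semidefinite size)** *A set has* size *at most $n$ if it is an affine image of $\{w\in E:\mathsf M(w)\succeq0\}$, where $E$ is a finite-dimensional affine space and $\mathsf M$ is an affine map to symmetric $n\times n$ matrices. A surrogate has size at most $n$ if each epigraph $\{(u,t):u\in U,\ t\ge L(u)_y\}$ does.*

Size is measured per label, and variables, equations, and real coefficients are free. A maximum of $n$ affine functions has size at most $n$. So does a loss whose epigraph is described by $n$ linear inequalities with auxiliary variables.

The following two constructions are known. Appendix A verifies the constants.

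**Proposition 4** *Every pairwise loss has the following normalized surrogates on $\mathbb R^M$, with suitable links: (a) a quadratic surrogate of size at most $M+1$ with regret bound $\sqrt\varepsilon$; (b) a polyhedral embedding with regret bound $(M+1)\varepsilon$.*

Our main result finds one surrogate prediction that is nearly optimal for two distributions, although no report is good for both.

**Theorem 5** *For every $\alpha\in(0,1/2]$ there is a $c>0$ such that the following holds for all sufficiently large $N$. Let $\ell$ be a pairwise loss on $N$ items, and let $L$ be a normalized surrogate of size at most $2^{N^c}$, in any dimension. For every $\varepsilon\in[2^{-N^c},1]$ there are $u\in U$ and $p^+,p^-\in\Delta_{\mathcal Y}$ such that $\operatorname{Reg}_L(u,p^\pm)\le\varepsilon$, while*
$$\tfrac12\left(\operatorname{Reg}_\ell(r,p^+)+\operatorname{Reg}_\ell(r,p^-)\right)\ge N^{-5}\varepsilon^{1/2+\alpha}\quad\text{for every }r\in\mathcal R.$$

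**Corollary 6** *For every $\beta\in(1/2,1]$ there is a $c'>0$ such that, for all sufficiently large $N$, every normalized surrogate with regret bound $C\varepsilon^\beta$ for a pairwise loss satisfies $\max\{\operatorname{size}(L),C\}\ge2^{N^{c'}}$.*

**Proof** Take $\alpha=(\beta-1/2)/2$. If the size is at most $2^{N^c}$, apply Theorem 5 with $\varepsilon=2^{-N^c}$ and $r=\psi(u)$. This gives $C\ge N^{-5}2^{\alpha N^c}$, so $c'=c/2$ suffices. ■

Averaging over $r$ extends the corollary to randomized links. If the size and $C$ are polynomial in $N$, Theorem 5 violates the proposed bound already at an inverse polynomial $\varepsilon$.

## 3. Comparing distributions of bounded independence

This section and the next concern the surrogate alone. Its Bayes risk will be a function of the following kind.

**Definition 7 (Size of a concave function)** *A function $f$ on a cube in $\mathbb R^m$ has* size *at most $n$ if $f(x)=\inf_{\lambda\in Z}\lambda(x)$ for a family $Z$ of affine functions whose coefficient vectors form a set of size at most $n$.*

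Affine substitutions in $x$ do not increase size. A random vector in $\{\pm1\}^m$ is *$k$-wise independent* if every set of at most $k$ coordinates is uniformly distributed. For an integer $\Lambda\ge4$, set
$$\rho=\frac1{50\Lambda},\qquad k=2^{13}\Lambda^3. \tag{1}$$

**Theorem 8 (Comparison)** *Let $f:[-2,2]^m\to[0,1]$ have size less than $2^\Lambda$. If $W,X\in\{\pm1\}^m$ are each $k$-wise independent, then*
$$\mathbb E f(W)\le\mathbb E f(\rho^2X)+4^{-\Lambda}.$$

Jensen's inequality would give this conclusion from a coupling with $\mathbb E[W\mid X]=\rho^2X$. Such a coupling need not exist, but functions of small size behave as though it did.

### 3.1. Noise produces low-degree squares

Let $\mathcal N_t$ be the noise semigroup on $\{\pm1\}^m$. Thus $\mathcal N_tB(x)=\mathbb E[B(y)\mid x]$, where the coordinates of $y$ are independent signs with means $e^{-t}x_i$. It multiplies the Fourier terms of degree $j$ by $e^{-tj}$.

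For a matrix function $B$, write $\|B\|_q=(\mathbb E\|B(x)\|_F^q)^{1/q}$ and $\tau(B)=\mathbb E\operatorname{tr}B(x)$, with $x$ uniform. We use the hypercontractive inequality (Bonami, 1970; see O'Donnell, 2014):
$$\|\mathcal N_tB\|_q\le\|B\|_{q'}\qquad\text{if }1<q'\le q\text{ and }e^{-2t}\le\frac{q'-1}{q-1}. \tag{2}$$
The matrix form follows by applying the scalar form to $\|B(x)\|_F$.

Call $B$ *admissible* if its values are positive semidefinite matrices of a common order at most $2^\Lambda$, each with trace at most one. The first step removes half the mass of a noisy copy of $B$ as a single square. The remainder is again admissible, so the step can be repeated.

**Lemma 9** *Let $B$ be admissible with $\tau(B)\ge2^{-8\Lambda}$, and let $\delta>0$. There are $t\le16\Lambda\delta$, a symmetric matrix function $G$ with $\|G(x)\|_F\le1$ for all $x$, and an admissible $B'$ such that*
$$\mathcal N_tB=(\mathcal N_\delta G)^2+B',\qquad\tau(B')\le\tau(B)/2.$$

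**Proof** Let $\Phi(C)=\mathbb E\operatorname{tr}(C\ln C)$ and $\tau=\tau(B)$. Noise preserves $\tau$. All eigenvalues lie in $[0,1]$, so convexity of $a\ln a$ gives
$$0\ge\Phi(\mathcal N_tB)\ge\tau\ln(\tau/2^\Lambda)\ge-8\Lambda\tau\quad\text{for all }t\ge0.$$
Hence for some integer $0\le j<16\Lambda$, the functions $C=\mathcal N_{j\delta}B$ and $C^+=\mathcal N_\delta C$ satisfy $\Phi(C)-\Phi(C^+)\le\tau/2$.

Put $t=(j+1)\delta$ and $G=C^{1/2}$. Let $y$ be obtained from a uniform $x$ by noise of duration $\delta$. Then
$$B'(x):=C^+(x)-(\mathcal N_\delta G(x))^2=\mathbb E\left[(G(y)-\mathcal N_\delta G(x))^2\mid x\right].$$
Thus $0\preceq B'\preceq C^+$, and $B'$ is admissible.

To bound its mass we use Klein's argument. Suppose $C(y)$ and $C^+(x)$ have eigenvalues $a_i$ and $b_l$, with orthonormal eigenvectors $e_i$ and $e'_l$. Multiply the scalar inequality
$$a_i\ln(a_i/b_l)-a_i+b_l\ge(\sqrt{a_i}-\sqrt{b_l})^2$$
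by $\langle e_i,e'_l\rangle^2$ and sum. Terms with $b_l=0<a_i$ have weight zero, because $\ker C^+(x)\subseteq\ker C(y)$. Taking expectations and using $\mathbb E[C(y)\mid x]=C^+(x)$, we obtain
$$\Phi(C)-\Phi(C^+)\ge\mathbb E\|G(y)-C^+(x)^{1/2}\|_F^2\ge\mathbb E\|G(y)-\mathcal N_\delta G(x)\|_F^2=\tau(B').$$
The second inequality holds because the conditional mean minimizes squared error. ■

**Lemma 10** *For every admissible $B$ there is a matrix polynomial $S$ of degree at most $k/2$, positive semidefinite at every point of $\{\pm1\}^m$, such that*
$$\|\mathcal N_{\ln(1/\rho)}B-S\|_2\le2^{1-4\Lambda}.$$

**Proof** Set $\delta=1/(128\Lambda^2)$. Apply Lemma 9 to successive remainders until their mass is at most $2^{-8\Lambda}$. There are at most $8\Lambda$ rounds, so the total noise time is at most one. The semigroup property gives
$$\mathcal N_1B=\sum_i\mathcal N_{t_i}(F_i^2)+B_*,\qquad F_i=\mathcal N_\delta G_i,\quad t_i\ge0.$$
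Here $B_*$ is admissible and $\tau(B_*)\le2^{-8\Lambda}$, so $\|B_*\|_2\le2^{-4\Lambda}$.

Let $H_i$ be the part of $F_i$ of degree at most $k/4$, and let $q=1+e^\delta$. Write $\mathcal N_\delta=\mathcal N_{\delta/2}\mathcal N_{\delta/2}$. One factor damps the high-degree part of $G_i$ in $L^2$, and by (2) the other is a contraction from $L^2$ to $L^q$. Therefore
$$\|F_i-H_i\|_q\le e^{-\delta k/8}=e^{-8\Lambda}.$$
Since $\|F_i\|_q\le1$ and $F_i^2-H_i^2=F_i(F_i-H_i)+(F_i-H_i)H_i$, Hölder's inequality gives
$$\|F_i^2-H_i^2\|_{q/2}\le3e^{-8\Lambda}.$$

Let $t_*=\ln(1/\rho)-1$. Then $e^{-2t_*}\le(16\Lambda)^{-2}=\delta/2\le q/2-1$, so $\mathcal N_{t_*}$ is a contraction from $L^{q/2}$ to $L^2$. Define
$$S=\sum_i\mathcal N_{t_*+t_i}(H_i^2).$$
Each $H_i$ is symmetric, so $S$ is positive semidefinite. Its degree is at most $k/2$. The error is at most $24\Lambda e^{-8\Lambda}+2^{-4\Lambda}\le2^{1-4\Lambda}$. ■

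### 3.2. Proof of the comparison theorem

We need the standard factorization lemma, proved for completeness in Appendix A.

**Lemma 11** *Let $Z$ have size at most $n$. Take finitely many points $z_i\in Z$ and affine functions $\phi_j$ that are nonnegative on $Z$, with $\phi_j(z_i)\le4$. Then $\phi_j(z_i)=\langle A_i,B_j\rangle$ for positive semidefinite matrices of a common order at most $n+1$, with $\operatorname{tr}A_i\le4$ and $\operatorname{tr}B_j\le n+1$.*

**Proof of Theorem 8** It suffices to show that
$$\mathbb E f(W)\le\mathbb E f(\rho X)+2^{3-3\Lambda} \tag{3}$$
when one of $W,X$ is fully uniform. The theorem then follows by passing through a uniform vector, applying (3) first to $f$ and then to $f(\rho\,\cdot)$.

Let $\mathcal K$ apply $\mathcal N_{\ln(1/\rho)}$ and delete all terms of degree above $k/2$. If $C,C'$ are admissible of the same order and $V$ is $k$-wise independent, then
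$$\mathbb E\langle\mathcal KC(V),C'(V)\rangle\ge-2^{1-4\Lambda}. \tag{4}$$
To see this, take $S$ from Lemma 10 for $C$. We have $\langle S(V),C'(V)\rangle\ge0$. The polynomial $\|\mathcal KC-S\|_F^2$ has degree at most $k$, so its mean under $V$ equals its uniform mean. Since truncation is an orthogonal projection fixing $S$, that mean is at most $(2^{1-4\Lambda})^2$. Cauchy–Schwarz gives (4).

Fix $\xi\in(0,1]$. For each $x\in\{\p 1\}^m$, choose $\lambda_x(w)=b(x)+\langle a(x),w\rangle$ from the family $Z$ defining $f$, with $\lambda_x(\rho x)\le f(\rho x)+\xi$. For $w\in\{\pm1\}^m$ we have $\lambda_x(2\rho x-w)\ge0$, and so $\lambda_x(w)\le2\lambda_x(\rho x)\le4$. Apply Lemma 11 to the points $\lambda_x$ and the functions $\lambda\mapsto\lambda(w)-f(w)$. We get
$$b(x)+\langle a(x),w\rangle-f(w)=\langle A(x),B(w)\rangle, \tag{5}$$
where $A/4$ and $B/2^\Lambda$ are admissible.

*Suppose $W$ is uniform.* Apply $\mathcal K$ to (5) in the variable $w$, and then set $w=x=X$. Since $\mathbb E\,\mathcal Kf(X)=\mathbb E f(W)$,
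$$\mathbb E\lambda_X(\rho X)-\mathbb E f(W)=\mathbb E\langle A(X),\mathcal KB(X)\rangle.$$

*Suppose $X$ is uniform.* Apply $\mathcal K$ in the variable $x$, and then set $x=w=W$. The polynomial $\mathcal Kb(x)+\langle\mathcal Ka(x),x\rangle$ has degree at most $k$. Its mean under $W$ is therefore its uniform mean, $\mathbb E b(X)+\rho\,\mathbb E\langle a(X),X\rangle$. Hence
$$\mathbb E\lambda_X(\rho X)-\mathbb E f(W)=\mathbb E\langle\mathcal KA(W),B(W)\rangle.$$

In both cases (4) bounds the right side below by $-2^{3-3\Lambda}$. Letting $\xi\to0$ proves (3). ■

## 4. Finding a flat point

For a concave function $f$, define the *Jensen gap*
$$J_f(x,v)=f(x)-\tfrac12\big(f(x+v)+f(x-v)\big)\ge0.$$
As $s\to0$, the gap $J_f(x,sv)$ is of order $s^2$ for a quadratic and of order $s$ at a kink. We will find a point with a nearly quadratic gap among the sparse combinations of a prescribed code.

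Fix $\alpha\in(0,1/2]$, an integer $\Lambda\ge2500$, and $m\le2^\Lambda$. With $\rho$ and $k$ as in (1), set
$$T=\Lambda^{\lceil4/\alpha\rceil},\qquad R=\Lambda\sqrt T,\qquad\omega=\rho^2/R.$$
Then $T^{-1/2-\alpha}\le\omega\le1/2$.

Throughout this section, $f:[-1,1]^m\to[0,1]$ has size less than $2^\Lambda$. The code $\mathcal C\subseteq\{\pm1\}^m$ is any set whose uniform distribution is $k$-wise independent. Let $V$ be a uniform word of $\mathcal C$ multiplied by an independent random sign, and write
$$\bar J(x,s)=\mathbb E J_f(x,sV)=f(x)-\mathbb E f(x+sV).$$

The next lemma divides the gap by $T$ while dividing the scale by little more than $\sqrt T$.

**Lemma 12** *Suppose $\|x\|_\infty\le1/3$ and $0<s\le1/(3T)$. There is a sum $Y$ of fewer than $T$ signed words of $\mathcal C$ such that*
$$\bar J(x+\omega sY,\ \omega s)\le\frac{\bar J(x,s)+2\cdot4^{-\Lambda}}{T}.$$

**Proof** Let $Y_i=V_1+\dots+V_i$ for independent copies $V_j$ of $V$. Obtain $\hat Y$ by clipping each coordinate of $Y_T$ to $[-R,R]$. Hoeffding's inequality gives
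$$\Pr[\hat Y\ne Y_T]\le2me^{-\Lambda^2/2}\le4^{-\Lambda}.$$

Given $\hat Y$, draw independent signs $X_j$ with means $\hat Y_j/R$. Any $k$ coordinates of $\hat Y$ are independent and symmetric, so $X$ is $k$-wise independent. Apply Theorem 8 to $f(x+s\,\cdot)$, then Jensen's inequality, and then remove the clipping:
$$\begin{aligned}\mathbb E f(x+sV)&\le\mathbb E f(x+\rho^2sX)+4^{-\Lambda}\\&\le\mathbb E f(x+\omega s\hat Y)+4^{-\Lambda}\\&\le\mathbb E f(x+\omega sY_T)+2\cdot4^{-\Lambda}.\end{aligned}$$
The gaps along the walk telescope, so
$$\sum_{i=0}^{T-1}\mathbb E\,\bar J(x+\omega sY_i,\omega s)=f(x)-\mathbb E f(x+\omega sY_T)\le\bar J(x,s)+2\cdot4^{-\Lambda}.$$
Some value of some $Y_i$ is no worse than the average. ■

**Theorem 13** *Under the assumptions of this section, let $\varepsilon\in[2^{-\Lambda},1]$. There is a linear combination $x$ of fewer than $\Lambda T$ words of $\mathcal C$, with coefficients of total absolute value at most $1/3$, and a scale $s$ such that*
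$$\frac{\varepsilon^{1/2+\alpha}}{48T^2}\le s\le\frac13,\qquad\bar J(x,s)\le\frac\varepsilon8.$$

**Proof** Let $D$ be the least integer with $T^{-D}\le\varepsilon/16$. Then $1\le D\le\Lambda$. Start at $x=0$ with scale $s_0=1/(3T)$, where $\bar J\le1$, and apply Lemma 12 a total of $D$ times.

The total absolute value of the coefficients never exceeds $Ts_0\sum_{j\ge1}\omega^j\le1/3$. Thus every application is valid, and at most $D(T-1)$ words are used. The final gap is at most $T^{-D}+2\cdot4^{-\Lambda}\le\varepsilon/8$. Since $T^{-D}>\varepsilon/(16T)$, the final scale satisfies
$$s=s_0\omega^D\ge\frac1{3T}\left(\frac{\varepsilon}{16T}\right)^{1/2+\alpha}\ge\frac{\varepsilon^{1/2+\alpha}}{48T^2}.\qquad\blacksquare$$

## 5. Application: Ranking and clustering

### 5.1. A Bayes risk with a kink at every sparse point

Say that a convex function $h$ has a *circuit of size $g$ and weight $w$* if
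$$h(x)=\max_z\sum_{j=1}^g z_j\langle q_j,x\rangle,\qquad\sum_j\|q_j\|_1\le w.$$
Here the $q_j\in\mathbb R^m$ are fixed. The vector $z\in\{0,1\}^g$ ranges over the gate values of a Boolean circuit of fan-in at most two, as its input varies. Inputs count as gates.

The next two lemmas are proved in Appendix B. In the first, $h$ nearly equals the $\ell_1$ norm of the coefficients on sparse combinations of an almost orthogonal code.

**Lemma 14** *For all integers $k,K,B\ge4$, there is a code $\mathcal C\subseteq\{\pm1\}^m$ with $m=(16kK)^4$, and a convex function $h$, with the following properties.*

1. *The uniform distribution on $\mathcal C$ is $k$-wise independent, and $|\mathcal C|>2K$.*
2. *The function $h$ has a circuit of size $\operatorname{poly}(k,K,B)$ and weight $8K$.*
3. *Let $x$ be a combination of fewer than $K$ words, with coefficients of total absolute value at most one. If $v\in\mathcal C$ is not one of those words and $2^{4-B}\le s\le1$, then $J_{-h}(x,sv)\ge s/2$.*

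**Lemma 15** *Let $h$ have a circuit of size $g$ and weight $w>0$, and let $\ell$ be a pairwise loss on $N\ge8g$ items. There are a set $\mathcal Y_0$ of at most $(2N)^4$ labels, an affine map $p:[-1,1]^m\to\Delta_{\mathcal Y_0}$, and an affine function $a$ such that*
$$\underline\ell(p(x))=a(x)-\kappa h(x),\qquad\kappa=\Omega\!\left(\frac1{wg^2N^4}\right).$$

### 5.2. The lower bound

**Proof of Theorem 5** For a large integer $\Lambda$, take $k$ from (1) and $T$ from § 4. Apply Lemma 14 with $K=\Lambda T$ and $B=3\Lambda$, and pass the resulting $h$ to Lemma 15.

Each of $m,g,w,T$ is bounded by a power of $\Lambda$ whose exponent depends only on $\alpha$. Hence there is a constant $A=A(\alpha)$ such that, for all large $\Lambda$,
$$8g\le\Lambda^A,\qquad\frac{\kappa}{96T^2}\ge\Lambda^{-A}N^{-4}.$$
Set $\Lambda=\lfloor N^{1/A}\rfloor$ and $c=1/(2A)$. For large $N$ we then have $8g\le N$, $m\le2^\Lambda$, and $(2N)^42^{N^c}<2^\Lambda$.

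Let $f(x)=\underline L(p(x))$, which takes values in $[0,1]$. It is the infimum of the affine functions $x\mapsto\langle p(x),z\rangle$ over
$$\{z\in\mathbb R^{\mathcal Y_0}:\text{some }u\in U\text{ has }z_y\ge L(u)_y\text{ for all }y\in\mathcal Y_0\}.$$
Placing the descriptions of the epigraphs in diagonal blocks shows that this set has size at most $|\mathcal Y_0|\operatorname{size}(L)<2^\Lambda$. So Theorem 13 applies to $f$ and gives $x$ and $s$. For large $N$ we have $s\ge2^{-\Lambda}/(48T^2)\ge2^{4-B}$.

By Markov's inequality, at least half of the words $v\in\mathcal C$ satisfy $J_f(x,sv)\le\varepsilon/4$. Since $|\mathcal C|>2K$, we can choose one that is not used in $x$. Put $p^\pm=p(x\pm sv)$, and choose $u$ with $\operatorname{Reg}_L(u,p(x))\le\varepsilon/4$. Then
$$\operatorname{Reg}_L(u,p^+)+\operatorname{Reg}_L(u,p^-)=2\operatorname{Reg}_L(u,p(x))+2J_f(x,sv)\le\varepsilon.$$
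The same identity for $\ell$, together with Lemmas 14 and 15, shows that every report $r$ satisfies
$$\tfrac12\left(\operatorname{Reg}_\ell(r,p^+)+\operatorname{Reg}_\ell(r,p^-)\right)\ge\kappa J_{-h}(x,sv)\ge\frac{\kappa s}2\ge N^{-5}\varepsilon^{1/2+\alpha}.\qquad\blacksquare$$

### 5.3. Minkowski summands

The three polytopes $\mathcal P$ are the linear ordering, clique partitioning, and cut polytopes, in $\pm1$ coordinates. Adding a convex set of moderate diameter cannot make any of them easy to describe.

**Corollary 16** *There is a $c>0$ such that, for large $N$ and every nonempty compact convex $\mathcal Q'\subseteq\mathbb R^M$, the set $\mathcal Q=\mathcal P+\mathcal Q'$ has semidefinite size or $\ell_1$-diameter at least $2^{N^c}$.*

**Proof** Translate $\mathcal Q'$ so that $0\in\mathcal Q$, and let $D$ be the diameter of $\mathcal Q$. On $U=\mathcal Q$, define
$$L(u)_y=\frac12-\frac{\langle u,\sigma(y)\rangle}{2D}.$$
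This surrogate is normalized and has size at most $\operatorname{size}(\mathcal Q)+1$.

Write $u=u_1+u_2$ with $u_1\in\mathcal P$ and $u_2\in\mathcal Q'$. Express $u_1$ as a mixture of at most $M+1$ sign vectors, and link $u$ to a report of largest weight. Support functions add under Minkowski sums, so
$$\operatorname{Reg}_L(u,p)\ge\frac{M}{(M+1)D}\operatorname{Reg}_\ell(\psi(u),p).$$
Now apply Corollary 6 with $\beta=1$ and $C=2D$. ■

## 6. Discussion

Pairwise losses have embedding dimension $O(N^2)$, and the embedding has a linear regret bound with a small constant. Nevertheless, no semidefinite surrogate of polynomial size retains any exponent above $1/2$ with a polynomial normalized constant. Extra dimensions, nonpolyhedral losses, and stronger links do not help. Within this class, Proposition 4(a) shows that $1/2$ is the exact threshold.

The theorem has several limits. It concerns worst-case label distributions and does not exclude faster rates under a low-noise condition. We have not optimized $c$ or the factor $N^{-5}$, and we make no claim for $\varepsilon<2^{-N^c}$. Losses without a small semidefinite description are outside its scope. Finally, by the result of arXiv:2612.21167, removing the diameter alternative from Corollary 16 would prove $\mathrm P\ne\mathrm{NP}$.

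**Future Work.** The target enters the proof only through Lemmas 14 and 15, which use its ability to simulate circuits. It would be interesting to obtain the same kinks in a natural loss whose decoding problem is easy.

**Conjecture 17** *The conclusion of Corollary 6 holds for the Hamming loss on perfect matchings of the complete graph on an even number $N$ of vertices.*

We also ask whether the dilation in Theorem 8 can be brought arbitrarily close to one.

## References

A. E. Black, C. Hertrich, S. Kober, and G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.

Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

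C. Ciliberto, L. Rosasco, and A. Rudi. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.

J. Duchi, L. Mackey, and M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 1996.

J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. *NeurIPS*, 2019.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Embedding dimension of polyhedral losses. *COLT*, 2020.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 2015.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory*, 2004.

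J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.

C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

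H. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*, 2013.

*Virtual extended formulations from efficient optimization.* arXiv:2612.21167, 2026.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.

## Appendix A. Standard facts

**Proof of Proposition 4** (a) Let $L(u)_y=\|u-\sigma(y)\|_2^2/M$, and let $\psi(u)$ maximize $\langle u,\sigma(r)\rangle$. Since $L(0)_y=1$, the surrogate is normalized. A Schur complement describes each epigraph with a matrix of order $M+1$. Let $\mu=\mathbb E_p\sigma(Y)$, and let $r^*$ be optimal for $p$. Then
$$\operatorname{Reg}_\ell(\psi(u),p)\le\frac{\langle\mu-u,\sigma(r^*)-\sigma(\psi(u))\rangle}{2M}\le\frac{\|\mu-u\|_2}{\sqrt M}=\sqrt{\operatorname{Reg}_L(u,p)}.$$

(b) Let
$$L(u)_y=\frac12-\frac{\langle u,\sigma(y)\rangle}{2M}+\frac{\operatorname{dist}_1(u,\mathcal P)}M.$$
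Moving $u$ to an $\ell_1$-nearest point $u'\in\mathcal P$ increases no coordinate of $L$. On $\mathcal P$, the loss is the corresponding mixture of target losses. Thus $\underline L=\underline\ell$, and $\sigma$ is an embedding. Write $u'$ as a mixture of at most $M+1$ sign vectors and link to a report of largest weight. That weight is at least $1/(M+1)$, which gives the bound. ■

**Proof of Lemma 11** Write $Z=\{\pi(w):\mathsf M(w)\succeq0\}$, and restrict $w$ to the affine hull of the feasible set. At a relative interior point, the kernel of $\mathsf M$ is contained in its kernel at every feasible point. After removing this common kernel, the program is strictly feasible. Strong duality gives
$$\phi_j(\pi(w))=\langle\mathsf M(w),B'_j\rangle+b_j,\qquad B'_j\succeq0,\quad b_j\ge0.$$
Choose feasible preimages $w_i$ of $z_i$, and set $A_i=\mathsf M(w_i)\oplus1$ and $B_j=B'_j\oplus b_j$.

Restrict both families to the sum of the ranges of the $B_j$. Choose $\bar B\in\operatorname{conv}\{B_j\}$ of maximum determinant. Replace $A_i$ by $\bar B^{1/2}A_i\bar B^{1/2}$ and $B_j$ by $\bar B^{-1/2}B_j\bar B^{-1/2}$. Inner products are unchanged, and now $\bar B=I$. First-order optimality gives $\operatorname{tr}(B_j-I)\le0$. Finally, $\operatorname{tr}A_i=\langle A_i,\bar B\rangle\le4$. ■

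## Appendix B. Omitted proofs for ranking and clustering

**Proof of Lemma 14** *The code.* Let $b=k\lceil\log_2m\rceil+2$. Choose $a_1,\dots,a_m\in\mathbb F_2^b$ independently and uniformly, and put $v(z)_i=(-1)^{\langle a_i,z\rangle}$ for $z\in\mathbb F_2^b$.

The probability that some nonempty set of at most $k$ of the $a_i$ sums to zero is at most $m^k2^{-b}\le1/4$. By Hoeffding's inequality, the probability that some $z\ne0$ has $|\sum_iv(z)_i|>m/(4K)$ is at most $2^{b+1}e^{-m/(32K^2)}$. This is less than $1/2$, because $m\ge32K^2(b+2)$.

Fix a choice avoiding both events, and let $\mathcal C=\{v(z):z\in\mathbb F_2^b\}$. Its uniform distribution is $k$-wise independent. It has $2^b>2K$ words, and distinct words satisfy
$$|\langle v,v'\rangle|\le m/(4K). \tag{6}$$

*The function.* We use dual certificates from sparse recovery (Fuchs, 2004). A *certificate* is a vector $q=\frac1m\sum_{i=1}^Kc_iv_i$ such that

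- the words $v_i\in\mathcal C$ are distinct,
- each $c_i\in[-2,2]$ is a multiple of $2^{-B}$, and
- $|\langle q,v_i\rangle|\le1$ for each $i$.

By (6), a certificate satisfies $|\langle q,v\rangle|\le1$ for every $v\in\mathcal C$. Let $h(x)$ be the maximum of $\langle q,x\rangle$ over all certificates.

A circuit of polynomial size, with $a_1,\dots,a_m$ built in, can read $K$ indices and coefficients and check these conditions. It outputs $q$ if they hold, and the zero certificate otherwise. Represent the positive and negative parts of each coordinate of $mq$ in binary. These numbers are at most $2K$, so the weight is at most $8K$.

*The kinks.* Let $x=\sum_{i=1}^Kt_iv_i$ for distinct words $v_i$, with zero coefficients allowed. Clearly $h(x)\le\|t\|_1$. By (6), the Gram matrix $(\langle v_i,v_j\rangle/m)$ equals $I+E$ with $\|E\|_{\infty\to\infty}\le1/4$. Hence $c^*=(I+E)^{-1}\operatorname{sign}(t)$ has $\|c^*\|_\infty\le4/3$.

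Round $(1-2^{1-B})c^*$ to multiples of $2^{-B}$. The rounding changes each $\langle q,v_i\rangle$ by at most $2^{1-B}$. The result is therefore a certificate, and
$$(1-2^{2-B})\|t\|_1\le h(x)\le\|t\|_1.$$
For $x,v,s$ as in the statement, apply the lower bound at $x\pm sv$ and the upper bound at $x$. This gives $J_{-h}(x,sv)\ge s-2^{3-B}\ge s/2$. ■

**Proof of Lemma 15** *Step 1: distributions with prescribed means.* We construct an affine map $\theta\mapsto p_\theta$ on $[-1,1]^M$ with $\mathbb E_{p_\theta}\sigma(Y)=\theta/M$.

For ranking we follow McGarvey (1953). Let $\pi_{ij}$ be uniform on the two orders $(i,j,\text{rest})$ and $(\text{rest reversed},i,j)$. All signs other than that of the pair $\{i,j\}$ cancel. Take
$$p_\theta=\frac1M\sum_{i<j}\left(\frac{1+\theta_{ij}}2\pi_{ij}+\frac{1-\theta_{ij}}2\pi_{ji}\right).$$

For both clustering problems, let $\nu$ be a $4$-wise independent distribution on $\{\pm1\}^N$ with support at most $(2N)^4$. It can be obtained by taking one bit from each of $N$ values of a random polynomial of degree at most three, over a binary field of order in $[N,2N)$. Read $y\in\{\pm1\}^N$ as the partition into its sign classes, and give it mass
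$$\nu(y)\Big(1+\frac1M\sum_{i<j}\theta_{ij}y_iy_j\Big).$$

In all cases at most $(2N)^4$ labels are used, and
$$\underline\ell(p_\theta)=\frac12-\frac1{2M^2}\max_r\langle\sigma(r),\theta\rangle. \tag{7}$$

*Step 2: computations as stable sets.* Form the conflict graph of the circuit, as in Feige et al. (1996). It has a vertex for each gate and each consistent assignment to that gate and its inputs. Two vertices are adjacent if their assignments disagree. Each gate contributes a clique of at most four vertices. Stable sets thus have size at most $g$, and those of size $g$ correspond exactly to computations.

*Step 3: stable sets as reports.* We define a bit $b_v(r)$ for each vertex $v$ and a nonnegative integer penalty $\Pi(r)$, all affine in $\sigma(r)$. The vectors $b(r)$ with $\Pi(r)=0$ will be exactly the indicators of stable sets. Unused items are ignored.

For ranking we adapt a gadget of Karp (1972). Give each vertex $v$ two items $v',v''$, and let $b_v=1$ when $v''$ precedes $v'$. Let $\Pi$ count the ordered adjacent pairs $(u,v)$ for which $v''$ precedes $u'$. If $\Pi=0$, adjacent selected vertices would create the cycle $u''\prec u'\prec v''\prec v'\prec u''$. Conversely, a stable set $I$ is realized by listing these four blocks in order:
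$$\{v':v\notin I\},\quad\{v'':v\in I\},\quad\{v':v\in I\},\quad\{v'':v\notin I\}.$$

For clustering, use one item per vertex and a root item $0$. Let $b_v=(1+\sigma_{0v})/2$, and let $\Pi$ count the edges whose endpoints share a part. If $\Pi=0$, the vertices in the root's part form a stable set. Any stable set $I$ is realized by the part $I\cup\{0\}$ together with singletons.

For two-way clustering, use the same bits and let
$$\Pi=\sum_{\text{edges }uv}b_ub_v=\sum_{\text{edges }uv}\tfrac14(1+\sigma_{0u}+\sigma_{0v}+\sigma_{uv}).$$

*Step 4: the objective.* Let $z_j(r)\in[0,4]$ be the sum of $b_v(r)$ over the vertices of gate $j$ that give it the value one. For $x\in[-1,1]^m$, define
$$F_x(r)=\frac1w\sum_jz_j(r)\langle q_j,x\rangle+9\Big(\sum_vb_v(r)-g\Big)-9(4g+1)\Pi(r).$$
If $\Pi(r)=0$ and $b(r)$ encodes a computation, only the first term remains, and it lies in $[-1,1]$. Every other report has $F_x(r)\le-5$. Therefore $\max_rF_x(r)=h(x)/w$.

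We can write $F_x(r)=\langle\sigma(r),\tilde\theta(x)\rangle+\tilde a(x)$, where $\tilde\theta$ and $\tilde a$ are affine and $\|\tilde\theta(x)\|_\infty\le C_0g^2$ for an absolute constant $C_0$. Substituting $\theta=\tilde\theta(x)/(C_0g^2)$ in (7) proves the lemma with $\kappa=1/(2C_0wg^2M^2)$. ■
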